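# A Short Proof of a Corrected Convergence Theorem for the Chebyshev–Halley Method with Gradient Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiao, Zhang and Gao stated explicit $O(k^{-3})$ and $O(k^{-5})$ bounds for a gradient-regularized Chebyshev–Halley method on convex functions with a Lipschitz third derivative and a bounded initial level set. Both bounds are false as printed. We give a short, self-contained proof of a corrected theorem with the original constants. The first bound holds after a number of iterations that is logarithmic in the initial gradient norm. The second holds after a similar delay, provided that the regularization parameter has so far met a lower bound that the original proof also uses. The argument rests on one estimate for the third derivative and one telescoping sum. Examples show that neither restriction can be dropped.

**Keywords:** Chebyshev–Halley method; gradient regularization; convex optimization; global convergence; counterexample

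**MSC:** 49M37; 90C25; 90C30

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is convex, its third derivative has Lipschitz constant $L_3$, and the level set of the starting point has diameter at most $D$.

Nesterov and Polyak [1] obtained global rates for Newton's method through cubic regularization, and Nesterov [2] developed implementable third-order analogues. These methods solve a nonlinear subproblem at each step. An alternative, studied by Polyak [3], is to shift the Hessian by an amount determined by the gradient norm. Mishchenko [4] and Doikov and Nesterov [5] showed that a suitable shift gives the rate $O(k^{-2})$ when the Hessian is Lipschitz. Doikov et al. [6] obtained $O(k^{-3})$ when the third derivative is Lipschitz, and Semenov et al. [7] unified these results. More recently, Bergou et al. [8] gave a Lyapunov proof of the $O(k^{-2})$ rate that allows compressed Hessians. The steps in [3–8] contain no third-order correction.

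Xiao, Zhang and Gao [9] added such a correction (Algorithm 1 below). Their main result [9, Theorem 2] asserts that

$$f(x_k)-f^*\le\begin{cases}\left(12c_1D^{4/3}/k\right)^3, & \text{if }\lambda_k=c_1\|\nabla f(x_k)\|^{2/3},\\[2pt] \left(20c_2D^{6/5}/k\right)^5, & \text{if }\lambda_k=c_2\|\nabla f(x_k)\|^{4/5},\end{cases}\tag{1}$$

where $\lambda_k$ is the regularization parameter and

$$c_1^3=\max\left\{\frac{75L_3}{8},\frac{5(2+L_3)^2L_3^2}{16C^2},\frac{5(2+L_3)^2L_3^2}{24C}\right\},\qquad c_2^5=\frac{5(2+L_3)^4L_3^2}{576}.$$

Here $C>0$ is an assumed lower bound for the ratio of the corrected step length to the uncorrected one.

Neither line of (1) is true in this generality. We prove both, with the same constants, under the following restrictions. Let $R=\|\nabla f(x_0)\|/(\lambda_0D)$.

- The first line holds if $R\le2$ or $k\ge24\ln R$.
- The second line holds if $R\le2$ or $k\ge40\ln R$, provided that

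$$\lambda_i^3\ge2L_3\|\nabla f(x_i)\|^2\tag{2}$$

for all $i<k$. Condition (2) is automatic in the first case. It is weaker than condition (13) of [9], which is used in the proof of (1) but omitted from its statement.

The main simplification is in the descent estimate. In [9], this takes two lemmas, a comparison of step lengths, and an expansion with five error terms, each imposing a condition on $\lambda_k$. That derivation also uses $\|\nabla^3f(x_k)\|\le L_3$, which does not follow from the assumptions. For the uncorrected step, the proof in [6, Theorem 2] has a similar structure with three error terms. We bound the third derivative by the *regularized* Hessian, the matrix of both linear systems in the method. This one bound controls both the correction and the Taylor error, and the triangle inequality completes the estimate. No assumption involving $C$ is needed.

Several ideas come from earlier work. Bounding the third derivative through convexity is due to Nesterov [2, Lemma 3]; see also [6, Lemma 4]. Inequality (9) below is a relative error criterion of the kind used by Solodov and Svaiter [10], and squaring it to obtain descent appears in [6, Theorem 1]. Our summation shortens that of [5, Theorem 2] by taking logarithms termwise, and a counterpart of its outcome (12) is given in [7, Theorem 2]. All these steps are proved here.

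Section 2 fixes the assumptions and the iteration, and Section 3 contains the proof. Section 4 gives the counterexamples, and Section 5 collects the conclusions.

## 2. The Chebyshev–Halley Iteration with Gradient Regularization

We use the Euclidean norm and the norms it induces. The vector $\nabla^3f(x)hh$ is defined by $z^T\nabla^3f(x)hh=\nabla^3f(x)[z,h,h]$ for all $z$.

**Assumption 1.** *The function $f$ is convex and three times differentiable, and for some $L_3>0$,*

$$\|\nabla^3f(x)-\nabla^3f(y)\|\le L_3\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n.$$

Taylor's formula then gives

$$\left\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s-\tfrac12\nabla^3f(x)ss\right\|\le\tfrac{L_3}{6}\|s\|^3,\tag{3}$$

$$\left\|\nabla^2f(x+s)-\nabla^2f(x)-\nabla^3f(x)s\right\|\le\tfrac{L_3}{2}\|s\|^2.\tag{4}$$

**Assumption 2.** *The set $\mathcal L(x_0)=\{x:f(x)\le f(x_0)\}$ has diameter at most $D<\infty$.*

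In particular, $f$ attains its minimum $f^*$ at some $x^*\in\mathcal L(x_0)$.

---

**Algorithm 1** The method of [9], with a fixed regularization rule.

**Require:** $x_0\in\mathbb R^n$ with $\nabla f(x_0)\ne0$, $\alpha\in[\frac23,1)$, and $H>0$.

For $k=0,1,2,\dots$:

1. If $\nabla f(x_k)=0$, set all later iterates equal to $x_k$ and stop.
2. Put $\lambda_k=H\|\nabla f(x_k)\|^\alpha$ and $B_k=\nabla^2f(x_k)+\lambda_kI$.
3. Solve
$$B_ku_k=-\nabla f(x_k),\qquad B_ks_k=-\nabla f(x_k)-\tfrac12\nabla^3f(x_k)u_ku_k.\tag{5}$$
4. Put $x_{k+1}=x_k+s_k$.

---

Throughout, we write

$$g_k=\|\nabla f(x_k)\|,\qquad\delta_k=f(x_k)-f^*,\qquad\beta=1-\alpha,\qquad R=\frac{g_0}{\lambda_0D}=\frac{g_0^\beta}{HD}.$$

## 3. Convergence Analysis

We first consider one iteration with nonzero gradient and omit its index. Put $Q(h)=\frac12\nabla^3f(x)hh$. Since $B\succeq\lambda I$, we have $\lambda\|h\|\le\|Bh\|$ for every $h$.

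**Lemma 1.** *Let Assumption 1 hold and let $\lambda^3\ge2L_3g^2>0$. Then, for every $h\in\mathbb R^n$,*

$$\|Q(h)\|\le\frac{\lambda}{4g}\|h\|\,\|Bh\|.\tag{6}$$

**Proof.** Choose $z$ of length $2g/\lambda$ with $z^TQ(h)=\|z\|\,\|Q(h)\|$. Then $\frac{L_3}{2}\|z\|^2\le\lambda$, so convexity and (4) give

$$0\le h^T\nabla^2f(x-z)h\le h^TBh-2z^TQ(h)\le\|h\|\,\|Bh\|-\frac{4g}{\lambda}\|Q(h)\|.\qquad\square$$

Applying this bound to the two vectors in (5) yields descent.

**Theorem 1.** *Let Assumption 1 hold and let $\lambda^3\ge2L_3g^2>0$. Then*

$$f(x)-f(x+s)\ge\langle\nabla f(x+s),-s\rangle\ge\frac{\|\nabla f(x+s)\|^2}{2\lambda}.\tag{7}$$

**Proof.** Since $\|Bu\|=g$, Lemma 1 gives $\|Q(u)\|\le\lambda\|u\|/4\le g/4$. By (5), $B(s-u)=-Q(u)$. Hence $\|s-u\|\le\|u\|/4$, and

$$\|u\|\le\tfrac43\|s\|,\qquad\lambda\|s\|\le\|Bs\|\le\tfrac54g.\tag{8}$$

The second equation in (5) reads $\nabla f(x)+\nabla^2f(x)s+\lambda s=-Q(u)$. Substituting it into (3), and then using (6), (8) and $2L_3g^2\le\lambda^3$, we get

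$$\begin{aligned}\|\nabla f(x+s)+\lambda s\|&\le\|Q(u)\|+\|Q(s)\|+\tfrac{L_3}{6}\|s\|^3\\&\le\left(\tfrac13+\tfrac5{16}+\tfrac{25}{192}\right)\lambda\|s\|\le\lambda\|s\|.\end{aligned}\tag{9}$$

Squaring (9) gives the second inequality in (7). The first is convexity. $\square$

The global bounds now follow by summation.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $k\ge1$, and suppose that Algorithm 1 satisfies (2) for $0\le i<k$. Then*

$$\delta_k\le\left(\frac{(2+R)HD^{1+\beta}}{\beta k}\right)^{1/\beta}.\tag{10}$$

*If, in addition, $R\le2$ or $k\ge(8/\beta)\ln R$, then*

$$\delta_k\le\left(\frac{4HD^{1+\beta}}{\beta k}\right)^{1/\beta}.\tag{11}$$

**Proof.** We may assume that $\delta_k>0$, so that $g_0,\dots,g_k>0$. By Theorem 1, $\delta_0\ge\dots\ge\delta_k$. For $i\le k$, it follows that $x_i\in\mathcal L(x_0)$ and $\delta_i\le\langle\nabla f(x_i),x_i-x^*\rangle\le Dg_i$.

Put $y_i=HD^{1+\beta}\delta_i^{-\beta}$. For $i<k$, the convexity of $t\mapsto t^{-\beta}$, inequality (7), and $t^2\ge1+2\ln t$ give

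$$y_{i+1}-y_i\ge\beta H\left(\frac{D}{\delta_i}\right)^{1+\beta}(\delta_i-\delta_{i+1})\ge\frac\beta2\left(\frac{g_{i+1}}{g_i}\right)^2\ge\frac\beta2+\beta\ln\frac{g_{i+1}}{g_i}.$$

Sum over $i<k$. Since $y_0>0$ and $(g_0/g_k)^\beta\le(Dg_0/\delta_k)^\beta=Ry_k$, we obtain

$$\beta k\le2y_k+2\ln(Ry_k).\tag{12}$$

Now use $2\ln t\le t$. With $t=Ry_k$, it gives $\beta k\le(2+R)y_k$. This is (10), which implies (11) when $R\le2$. With $t=y_k$, it gives $\beta k\le3y_k+2\ln R$. If $k\ge(8/\beta)\ln R$, then $y_k\ge\beta k/4$, which is (11). $\square$

It remains to insert the two parameter choices of [9].

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $k\ge1$.*

*(i) For $\alpha=\frac23$ and $H=c_1$, the first line of (1) holds if $R\le2$ or $k\ge24\ln R$. It holds for every $k\ge1$ if $12$ is replaced by $3(2+R)$. In both statements, $c_1$ may be replaced by any $H\ge(2L_3)^{1/3}$.*

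*(ii) For $\alpha=\frac45$ and $H=c_2$, suppose that (2) holds for all $i<k$. Then the second line of (1) holds if $R\le2$ or $k\ge40\ln R$.*

**Proof.** Take $\beta=\frac13$ and $\beta=\frac15$ in Theorem 2. In case (i), condition (2) follows from $H^3\ge2L_3$, and $c_1^3\ge75L_3/8$. $\square$

Since $D$ is only an upper bound for the diameter, it can always be enlarged until $R\le2$. The first line of (1) then holds for every $k\ge1$.

In case (ii), condition (2) at a nonstationary iterate means $g_i\ge(2L_3/c_2^3)^{5/2}$. The $k^{-5}$ bound thus covers only the phase before the gradient norm falls below this threshold. It is not an asymptotic rate.

## 4. Counterexamples

The following two problems show that the restrictions in Corollary 1 cannot be dropped. In both, the third derivative vanishes at every iterate. Thus $s_k=u_k$, and $C=1$ is admissible in (1).

**Problem 1.** *Diagonal quadratics:*

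$$f(x)=\tfrac12\sum_j a_j\big(x^{(j)}\big)^2,\qquad a_j>0.$$

Assumption 1 holds with any $L_3>0$. Iteration $i$ multiplies the $j$th coordinate by $\lambda_i/(\lambda_i+a_j)$, and the level set has diameter $2\sqrt{2f(x_0)/\min_ja_j}$.

First fix $g>0$ and take $f(x)=mx^2/2$ on $\mathbb R$, with $x_0=g/m$ and $D=2g/m$. Then $g_0=g$ and

$$\delta_1=\frac{\lambda_0^2g^2}{2m(m+\lambda_0)^2}.$$

As $m\to\infty$, this has order $m^{-3}$, whereas the two bounds in (1) have orders $m^{-4}$ and $m^{-6}$. Both therefore fail at $k=1$. The numbers $g_0$, $\lambda_0$, $H$ and $L_3$ do not depend on $m$, so a hypothesis on these numbers alone, such as (2), cannot repair (1).

The failure is not confined to the first iteration.

**Proposition 1.** *Fix $\alpha\in[\frac23,1)$ and $H>0$. For every $k\ge0$ and $M>0$, some instance of Problem 1 in $\mathbb R^{k+1}$ has $\operatorname{diam}\mathcal L(x_0)<3$ and $\delta_k>M$.*

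**Proof.** For $k=0$, take $f(x)=2Mx^2$ and $x_0=1$. Given an instance $(f,x_0)$ for $k$, with iterates $x_j$, run the method on $f(x)+mt^2/2$ from $(x_0,m^{-2/3})$, and let $m\to\infty$. The diameter of the new level set tends to that of the old one.

The first regularization parameter $\lambda$ is asymptotic to $Hm^{\alpha/3}$. As $\lambda\to\infty$, the $x$-part of the first iterate tends to $x_0$. From that iterate on, the $t$-component of the gradient is at most

$$\frac{m^{1/3}\lambda}{\lambda+m}\le\lambda m^{-2/3}\to0.$$

The multipliers depend continuously on the gradient norm. By induction on $j$, the $x$-part of iterate $j+1$ therefore tends to $x_j$. For large $m$, the objective gap at iterate $k+1$ exceeds $M$. $\square$

In these instances, $g_i\ge\delta_i/3>M/3$ for $i\le k$, so both rules in (1) satisfy (2) when $M$ is large. Hence, even under (2), no bound on $\delta_k$ can depend only on $k$, $H$, $L_3$ and $D$.

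**Problem 2.** *A smoothed absolute value:*

$$f(x)=ga\,\varphi(x/a),\qquad x\in\mathbb R.$$

Here $\varphi$ is the convolution of $|t|$ with a smooth, even probability density supported in $[-\frac12,\frac12]$. It is smooth and convex, and $\varphi(t)=|t|$ for $|t|\ge\frac12$. The construction adapts the familiar two-cycle of Newton's method; see, for example, [11].

Let $\alpha=\frac45$, let $H,L_3>0$ be arbitrary, and put $K=\max|\varphi^{(4)}|>0$. Define $a,g>0$ by

$$32KH^5a^2=L_3,\qquad g=(2Ha)^5.$$

Then $\max|f^{(4)}|=Kg/a^3=L_3$, so Assumption 1 holds. For $x_0=a$, the level set is $[-a,a]$, so Assumption 2 holds with $D=2a$.

At $\pm a$, we have $f'=\pm g$ and $f''=f'''=0$. The step is therefore $\mp g/\lambda=\mp g^{1/5}/H=\mp2a$. It follows that $R=1$ and

$$x_k=(-1)^ka,\qquad\delta_k\ge f(a)-f(a/2)=ga/2\qquad\text{for all }k.$$

Thus, under Assumptions 1 and 2 alone, the method with $\alpha=\frac45$ need not converge, whether $H=c_2$ or $H$ is any other prescribed constant.

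## 5. Results

For convex functions with a Lipschitz third derivative and a bounded initial level set, Algorithm 1 with $\alpha=\frac23$ and $H^3\ge2L_3$ converges at the rate $O(k^{-3})$. The constant stated in [9] is valid for $k\ge24\ln R$, and for all $k\ge1$ if $R\le2$. The $k^{-5}$ bound is valid under the corresponding restriction for as long as (2) holds. Some dependence on the initial data beyond $D$ is unavoidable, and without (2) the method with $\alpha=\frac45$ can cycle.
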